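# Maintaining Power Indices in Weighted Majority Games as Players Join and Leave

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly exact power indices can be kept up to date while a weighted majority game changes online. Suppose that the game always has at most $n$ players and total integer weight at most $W$. We give a deterministic data structure that inserts or deletes a player of weight $w$, or moves the quota by $w$, in $nwW^{o(1)}$ amortized time. It returns the Banzhaf index of a player of weight $w$ within the same bound in the worst case. For the Shapley–Shubik index the bound is $n^2wW^{o(1)}$. Both bounds include the cost of large integers. Up to the factor $W^{o(1)}$, they replace the quota in the known pseudo-polynomial bounds by the weight of one player. Under the Strong Exponential Time Hypothesis, the exponent of $w$ cannot be lowered. We also compute the Banzhaf indices in all $n$ games obtained by removing one player with $W^{1+o(1)}+O(n^2)$ operations on complex numbers, when the quota is kept or is lowered by a fixed rational fraction of the removed weight.

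## 1 Introduction

A weighted majority game describes a body whose members hold different numbers of votes and which accepts a proposal once its supporters reach a quota $q$. The standard measures of a member's influence are the Shapley–Shubik index [19] and the Banzhaf index [2]. Kakimura and Terai [13] used formal power series to compute them for all $n$ players with $O(n+q\log q)$ and $O(nq\log q)$ arithmetic operations, respectively.

Their Banzhaf algorithm spends almost constant time per vote in the quota. We ask whether this price can be made local.

> When a player holding $w$ votes joins or leaves, can the indices be updated at a cost governed by $w$ instead of $q$?

The generating function in [13] is a product with one factor for each player. An arrival multiplies it by $1+x^w$, so the coefficient at the quota changes by an amount that can be read nearby. A departure divides it by $1+x^w$. The new coefficient is then an alternating sum of about $q/w$ old ones, spread over the whole series. Evaluating a player's index requires the same division. Thus the difficulty lies in departures and queries.

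Our main contribution is a positive answer. Let $n$ and $W$ be bounds, given in advance, on the number of players and the total weight. For $n\le q$, the costs compare as follows. They include the handling of large integers, which multiplies the operation counts of [13] by about $n$.

| Time per update or one-player query | Banzhaf | Shapley–Shubik |
|---|---|---|
| Recomputing [13], or updating a table of coalition counts | $\tilde O(nq)$ | $\tilde O(n^2q)$ |
| Theorem 1 (updates amortized) | $nwW^{o(1)}$ | $n^2wW^{o(1)}$ |

The improvement is polynomial whenever $q/w\ge W^{\Omega(1)}$. For simple majority among $n$ players with comparable, polynomially bounded weights, it is a factor $n^{1-o(1)}$. Theorem 3 shows that the exponent of $w$ is optimal under the Strong Exponential Time Hypothesis (SETH).

We also treat all single departures from a given game at once. Running the algorithm of [13] once per departure takes $\tilde O(n^2+nq)$ arithmetic operations. Theorem 4 obtains all $n(n-1)$ Banzhaf indices with $W^{1+o(1)}+O(n^2)$ operations, if the quota is kept or is lowered by a fixed rational fraction of the departing weight. This includes simple majority.

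Both algorithms rest on one observation. A player's swings are encoded in the *remainder* of a single polynomial, which lists the winning coalitions, modulo that player's factor. This remainder has only $w$ coefficients. We never store the current polynomial, but we keep enough information to produce its remainders in time almost linear in their length.

### 1.1 Related work

Generating functions for the two indices go back to Cantor (see [16]) and to Brams and Affuso [5]. Before [13], the best operation counts were $O(nq)$ and $O(n^2q)$, due to Uno [20]; see also Kurz [15]. The method of [13] builds on the Subset Sum algorithm of Jin and Wu [11]. A stored table of coalition counts can be updated by one multiplication or division, with $O(q)$ additions for the Banzhaf index and $O(nq)$ for the Shapley–Shubik index. We know of no earlier method that improves on this under online arrivals and departures.

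Membership changes have been studied as a means of controlling power [12]. The effect of each possible exit has been computed for the Council of the European Union [17]. For knapsack problems there are dynamic approximation schemes for the optimum [8], and recent fast static algorithms for feasibility [7] and approximate counting [6]. These do not give the exact counts that define the indices.

Frandsen, Hansen and Miltersen [9] proved an $\Omega(\sqrt n)$ lower bound, in algebraic models, for maintaining the elementary symmetric functions when any of them may be requested. Our Theorem 2 concerns a related problem. It follows one position in a product, works over a small finite field, and uses table lookups.

We borrow three tools. They are polynomial evaluation with preprocessing by Kedlaya and Umans [14], the logarithmic method of Bentley and Saxe [4], and Rader's use of the multiplicative group in Fourier transforms [18]. The residue calculation in Section 4 is of the kind familiar from Fourier–Dedekind sums [3].

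## 2 Preliminaries

### 2.1 Power Index

A game consists of a set $N$ of $\nu$ players, positive integer weights $w_i$, and a positive integer quota $q$. A coalition $S$ wins if $w(S)=\sum_{i\in S}w_i\ge q$.

A *swing* for player $i$ is a set $S\subseteq N\setminus\{i\}$ with $q-w_i\le w(S)<q$. Let $s_{i,k}$ be the number of such sets of size $k$, and put $\sigma_i(y)=\sum_k s_{i,k}y^k$. With the normalization of [13], the two indices are given by

$$
2^{\nu}\,\mathrm{Bz}_i=\sigma_i(1),\qquad \nu!\,\mathrm{SS}_i=\sum_{k=0}^{\nu-1}k!\,(\nu-1-k)!\,s_{i,k}. \tag{1}
$$

In the dynamic problem we are given integers $n\le W$, with $W\ge2$, such that $\nu\le n$, $w(N)\le W$ and $1\le q\le W$ at all times. An *update of size $w$* inserts a player of weight $w$, deletes one, or changes $q$ by $\pm w$. A *query of size $w$* asks for the exact index of a present player of weight $w$. If the quota is a fixed fraction of the total weight, the adjustment after an arrival or departure has size at most that player's weight.

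Except in Section 4, time is measured on a word RAM with $O(\log W)$-bit words. The notation $\tilde O$ hides logarithmic factors.

### 2.2 Formal Power Series

We expand rational functions over a field in descending powers of $x$, as $G=\sum_{j\le k}a_jx^j$. The degree of $G$ is the largest exponent with a nonzero coefficient, and degrees add under multiplication. We write

$$
\lfloor G\rfloor=\sum_{j\ge0}a_jx^j,\qquad \{G\}=G-\lfloor G\rfloor .
$$

The *first $s$ terms* of $\{G\}$ are $a_{-1},\dots,a_{-s}$. For polynomials $P$ and $D$, the polynomial $\lfloor P/D\rfloor$ is the usual quotient.

**Lemma 1** (see [10]). *For polynomials of degree at most $s$ over a field, each of the following takes $\tilde O(s)$ field operations:*

- *multiplication, division with remainder, and extended gcd;*
- *expansion of a quotient to $O(s)$ terms;*
- *evaluation and interpolation at $O(s)$ points;*
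- *multiplying a list of nonconstant polynomials of total degree $O(s)$, or reducing one polynomial modulo every member of such a list.*

## 3 Maintaining the Power Indices

This section proves our main result.

**Theorem 1.** *For games with at most $n$ players and total weight at most $W$, there are deterministic data structures with the following costs.*

1. *For the Banzhaf index, initialization takes $nW^{1+o(1)}$ time. An update of size $w$ takes $nwW^{o(1)}$ amortized time, and a query of size $w$ takes $nwW^{o(1)}$ worst-case time.*
2. *For the Shapley–Shubik index, the same holds with $n^2$ in place of $n$.*

The factor $W^{o(1)}$ that our proof gives is $2^{O(\sqrt{\log W}\log\log W)}$.

### 3.1 Algorithm

For a nonzero field element $y$, define

$$
F_y=\prod_{i\in N}(1+yx^{w_i}),\qquad U_y=\lfloor x^{-q}F_y\rfloor .
$$

**Lemma 2.** *Let $i$ be a player of weight $w$, and let $R=U_y\bmod(1+yx^w)$. Then $R(1)=y\,\sigma_i(y)$.*

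*Proof.* Put $H=F_y/(1+yx^w)$ and $G=x^{-q}H$. Taking polynomial parts in $x^{-q}F_y=(1+yx^w)(\lfloor G\rfloor+\{G\})$ gives

$$
U_y=(1+yx^w)\lfloor G\rfloor+y\lfloor x^w\{G\}\rfloor .
$$

The last term has degree less than $w$, so it equals $R$. Hence $R(1)=y\sum_{j=q-w}^{q-1}[x^j]H$. Since $[x^j]H$ is the sum of $y^{|S|}$ over all $S\subseteq N\setminus\{i\}$ of weight $j$, the claim follows. ∎

It therefore suffices to maintain the remainders of $U_y$. The next theorem does this for arbitrary factors. We postpone its proof to Section 3.2.

**Theorem 2.** *Let $p$ be a prime with $W<p\le W^{O(1)}$. Consider a list of nonconstant polynomials over $\mathbb F_p$ with product $F$, and an integer $q$, where $\deg F\le W$ and $0\le q\le W$ at all times. After $W^{1+o(1)}$ initialization time, a deterministic data structure can*

1. *insert or delete a factor of degree $s$, or change $q$ by $\pm s$, in $sW^{o(1)}$ amortized time;*
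2. *return $\lfloor x^{-q}F\rfloor\bmod B$, for any given polynomial $B$ of degree $s\ge1$, in $sW^{o(1)}$ worst-case time.*

Let $Y=\{1\}$ for the Banzhaf index and $Y=\{1,\dots,n\}$ for the Shapley–Shubik index. The algorithm has three steps.

**Step 1 (initialization).** Find the first $n$ primes larger than $W$. For each such prime $p$ and each $y\in Y$, build the structure of Theorem 2 for the factors of $F_y$ over $\mathbb F_p$.

**Step 2 (update).** Apply the update to each of these structures.

**Step 3 (query).** Obtain $\sigma_i(y)\bmod p$ for all $p$ and $y$ by Lemma 2. Compute the required integer in (1) modulo each $p$, and combine the results by Chinese remaindering.

*Proof of Theorem 1.* Since $n\le W$, the primes are $O(W\log W)$, and a sieve finds them in $\tilde O(W)$ time. The elements of $Y$ are distinct and nonzero modulo each prime.

The polynomial $\sigma_i$ has degree less than $n$. In the Shapley–Shubik case we can therefore interpolate all $s_{i,k}\bmod p$ in $\tilde O(n)$ time per prime. The product of the primes exceeds $W^n\ge\max\{2^n,n!\}$, so the residues determine the integers in (1). Chinese remaindering takes $\tilde O(n)$ time [10].

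There are $n|Y|$ structures, and each operation of size $w$ costs $wW^{o(1)}$ in each of them. This gives the stated bounds. ∎

### 3.2 Remainders of a Changing Product

We now prove Theorem 2. All polynomials are over $\mathbb F_p$ unless stated otherwise.

The first ingredient computes remainders of a *fixed* polynomial. It combines the evaluation tables of Kedlaya and Umans [14] with their reduction of modular composition to evaluation. We include the argument in the form we need.

**Lemma 3.** *Let $\deg P<L$, where $2\le L=O(W\log W)$. After $LW^{o(1)}$ preprocessing time, $P\bmod B$ can be computed in $sW^{o(1)}$ time for any $B$ of degree $s\ge1$.*

*Proof.* Put $m=\lceil\sqrt{\log_2W}\rceil$ and $d=\lceil L^{1/m}\rceil$. Then $d=W^{o(1)}$ and $L\le d^m\le2^mL$. Writing exponents in base $d$ gives an integer polynomial $\tilde P(z_0,\dots,z_{m-1})$ with

$$
P(x)\equiv\tilde P(x,x^d,\dots,x^{d^{m-1}})\pmod p .
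$$

Its coefficients lie in $[0,p)$, and its degree in each variable is less than $d$.

On $\{0,\dots,p-1\}^m$, the values of $\tilde P$ lie in $[0,d^mp^{dm})$. By Chebyshev's bound, there is a $\lambda$ with $d\le\lambda=O(dm\log p)$ such that the product of the primes $\ell\le\lambda$ exceeds $d^mp^{dm}$. For each such $\ell$, tabulate $\tilde P\bmod\ell$ on all of $\mathbb F_\ell^m$, substituting one variable at a time. The total time is

$$
O(md\lambda^{m+1})=d^{m+2}(m\log p)^{O(m)}=LW^{o(1)} .
$$

Table lookups and Chinese remaindering now evaluate $\tilde P$ at any point of $\mathbb F_p^m$ in $W^{o(1)}$ time.

Let $B$ be given. If $dms>p$, then $L\le sW^{o(1)}$, and ordinary division is fast enough. Otherwise compute $\alpha_j=x^{d^j}\bmod B$ for $0\le j<m$ by repeated squaring. The polynomial $\tilde P(\alpha_0(x),\dots,\alpha_{m-1}(x))$ over $\mathbb F_p$ has degree less than $dms$ and is congruent to $P$ modulo $B$. Evaluate it at $dms$ points, using Lemma 1 for the $\alpha_j$ and the tables for $\tilde P$. Then interpolate and reduce modulo $B$. ∎

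Each update multiplies $x^{-q}F$ by a rational function. We group consecutive updates into blocks. Fix

$$
c=\lceil\log_2W\rceil+2 .
$$

A *chain* is a sequence of blocks numbered $1,\dots,t$. Block $i$ has nonzero polynomials $A_i,D_i$ and an integer *mass* $\mu_i$ with $\max\{1,\deg A_i,\deg D_i\}\le\mu_i\le2W$. Define

$$
G_0=1,\qquad G_i=G_{i-1}\frac{A_i}{D_i},\qquad U_i=\lfloor G_i\rfloor,\qquad T_i=\{G_i\}.
$$

The identity $D_iG_i=A_iG_{i-1}$ allows us to define

$$
V_i:=D_iU_i-A_iU_{i-1}=A_iT_{i-1}-D_iT_i . \tag{2}
$$

The first expression shows that $V_i$ is a polynomial, and the second shows that $\deg V_i<\mu_i$. Thus $U_i$ is determined by $U_{i-1}$ and three polynomials of degree at most $\mu_i$, however long $U_i$ may be.

One would like to solve (2) for $U_i$ modulo $B$. This fails when $B$ and $D_i$ share a factor. For games this is common: $1+x$ divides $1+x^w$ for every odd $w$. Common factors force us to ask for $U_{i-1}$ modulo a polynomial larger than $B$, and repeating this along the chain could make the modulus far too large. To control the growth, we store

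$$
Z_i=U_i\bmod D_i^{\,c}.
$$

Altogether, block $i$ stores

- the polynomials $A_i,D_i,V_i,Z_i$, each preprocessed by Lemma 3;
- the first $c\mu_i$ terms of $T_i$.

**Lemma 4.** *In a chain with $t\le c$ blocks, each of the following can be computed in $sW^{o(1)}$ time:*

1. *the first $s$ terms of $T_t$;*
2. *$U_t\bmod B$, for any given $B$ of degree $s\ge1$.*

*Proof.* For each part, we answer a request of size $s$ at block $i$ with $sW^{o(1)}$ work and at most one request of size at most $(1+1/c)s$ at block $i-1$. Requests at $i=0$ are trivial. Since $(1+1/c)^c<3$, the lemma follows.

**(1)** If $s\le c\mu_i$, the terms are stored. Otherwise request the first $s+\mu_i<(1+1/c)s$ terms of $T_{i-1}$. By (2),

$$
T_i=(A_iT_{i-1}-V_i)/D_i .
$$

Since $\deg(A_i/D_i)\le\mu_i$, these terms determine the first $s$ terms of $T_i$. The computation takes $\tilde O(s+\mu_i)=\tilde O(s)$ time.

**(2)** For a monic irreducible polynomial $\pi$, let $b_\pi$ and $e_\pi$ be its multiplicities in $B$ and $D_i$. We may assume that $B$ is monic. Split it into coprime factors

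$$
B_1=\prod_{b_\pi\le ce_\pi}\pi^{b_\pi},\qquad B_2=\prod_{b_\pi>ce_\pi}\pi^{b_\pi}.
$$

No factorization is needed for this. Obtain $D_i\bmod B$ by Lemma 3, and compute

$$
H=B/\gcd(B,D_i^{\,c}),\qquad B_2=\gcd(B,H^s),\qquad B_1=B/B_2,\qquad E=\gcd(B_2,D_i),
$$

taking all powers modulo $B$. The formula for $B_2$ is correct because $\pi$ divides $H$ exactly when $b_\pi>ce_\pi$, and $b_\pi\le s$.

Since $B_1$ divides $D_i^{\,c}$, we have $U_i\bmod B_1=Z_i\bmod B_1$, which Lemma 3 provides. If $B_2=1$, we are done.

Otherwise, every $\pi$ dividing $B_2$ has $e_\pi<b_\pi/c$. Hence $E=\prod_{\pi\mid B_2}\pi^{e_\pi}$, and so

$$
\deg E\le s/c,\qquad \gcd(D_i/E,\,B_2)=1 .
$$

Request $U_{i-1}\bmod B_2E$. This request has size at most $(1+1/c)s$. Using Lemma 3 for $A_i$, $V_i$ and $D_i$, compute

$$
R=(A_iU_{i-1}+V_i)\bmod B_2E,\qquad \bar D=D_i\bmod B_2E .
$$

By (2), $R\equiv\bar DU_i\pmod{B_2E}$. The polynomial $E$ divides $\bar D$, and therefore also $R$. It follows that

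$$
R/E\equiv(\bar D/E)\,U_i\pmod{B_2}.
$$

Here $\bar D/E\equiv D_i/E\pmod{B_2}$ is invertible, so we obtain $U_i\bmod B_2$. Chinese remaindering for $B_1$ and $B_2$ gives $U_i\bmod B$. ∎

Next we show that a new block can be built in time almost linear in its own mass.

**Lemma 5.** *A block with polynomials $A,D$ and mass $\mu$ can be appended to a chain of at most $c$ blocks in $\mu W^{o(1)}$ time.*

*Proof.* Write $U+T$ for the last function of the old chain, split into its polynomial and fractional parts. Write $U^*+T^*=(U+T)A/D$ for the new one. By Lemma 4, obtain $U\bmod D^{c+1}$ and the first $(c+1)\mu$ terms of $T$. Remainders modulo a constant are zero.

These terms determine $C=\lfloor AT\rfloor$. Put $Q=AU+C$. The difference $A(U+T)-Q$ has negative degree, and this remains true after division by $D$. Hence $U^*=\lfloor Q/D\rfloor$. Writing $\rho=Q\bmod D$, we get

$$
Q=DU^*+\rho,\qquad Q\bmod D^{c+1}=D\,(U^*\bmod D^c)+\rho .
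$$

We can compute $Q\bmod D^{c+1}$ from $U\bmod D^{c+1}$. Dividing it by $D$ yields both $Z=U^*\bmod D^c$ and $\rho$.

The new polynomial in (2) is $V=DU^*-AU=C-\rho$. The first $c\mu$ terms of $T^*=(AT-V)/D$ follow from the known terms of $T$. Finally, preprocess $A,D,V,Z$ by Lemma 3. Their degrees are at most $c\mu=O(W\log W)$. ∎

*Proof of Theorem 2.* We keep the list of factors and a chain satisfying

$$
G_t=x^{-q}F,\qquad \mu_i\ge2\mu_{i+1},\qquad \sum_i\mu_i\le2W .
$$

The last two conditions imply $t\le c$. Queries are therefore answered by Lemma 4.

To *restart*, discard the chain, compute $F$ from the list, and append the block $(A,D)=(F,x^q)$ with mass $W$ to the empty chain. This takes $W^{1+o(1)}$ time, and it also serves as the initialization.

An update of size $s$ multiplies $x^{-q}F$ by $A/D$, where $(A,D)$ is one of

$$
(f,1),\qquad(1,f),\qquad(1,x^s),\qquad(x^s,1),
$$

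and $f$ is the inserted or deleted factor. First change the list or the value of $q$. If $s+\sum_i\mu_i>2W$, restart. Otherwise set $\mu=s$. While the chain is nonempty and its last block has mass $\mu_t<2\mu$, remove that block and replace

$$
(A,D,\mu)\quad\text{by}\quad(AA_t,\;DD_t,\;\mu+\mu_t).
$$

Then append $(A,D)$ with mass $\mu$ by Lemma 5. This preserves the three conditions. The data in the remaining blocks stay valid, because they depend only on those blocks.

It remains to bound the time. If the appended block has mass $\mu$, the update costs $\mu W^{o(1)}$, including at most $c$ rounds of multiplication. Charge this to the updates grouped in the block, in proportion to their sizes. For this purpose, a restart counts as an update of size $W$.

An update is charged when it arrives and whenever its block is removed in the loop. In the latter case, the mass of its block grows from $\mu_t$ to more than $3\mu_t/2$. Hence it is charged $O(\log W)$ times, for a total of $W^{o(1)}$ per unit of size.

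Finally, each restart after the first is preceded by new updates of total size more than $W$, including the one that triggers it. So the initialization and any updates of total size $S$ take $(W+S)W^{o(1)}$ time. ∎

### 3.3 A Lower Bound

The linear dependence on $w$ is necessary even when the quota is fixed and polynomial initialization time is allowed.

**Theorem 3.** *Assume SETH, and let $0<\varepsilon\le1$ and $C\ge1$. For neither index is there a data structure with initialization time $O(W^C)$ that handles insertions, deletions and queries in amortized time $w^{1-\varepsilon}n^CW^{o(1)}$. This holds even if $q$ never changes and $w$ denotes the largest weight that ever occurs.*

*Proof.* We use the Direct-OR theorem of Abboud, Bringmann, Hermelin and Shabtay [1]. It states that, under SETH, for all $\gamma,\varepsilon'>0$ there is a constant $\delta$ with the following property. Given $M$ instances of Subset Sum, each with target $O(M^\gamma)$ and at most $\delta\log M$ numbers, one cannot decide in time $O(M^{1+\gamma-\varepsilon'})$ whether at least one is solvable.

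Take $\gamma=1/(2C)$ and $\varepsilon'=\gamma\varepsilon/2$. Let $\tau$ be the largest target and $k=\lceil\delta\log M\rceil$. Discard all numbers larger than $\tau$. Set $q=(k+1)\tau+2$, $W=2q$ and $n=k+2$, and start with one player of weight $1$.

For an instance with numbers $X$ and target $t$, insert players with the weights in $X$ and one further player of weight $q-1-t$. The numbers in $X$ sum to less than $q-1$, so every swing for the initial player contains the further player. Hence the initial player has a nonzero index exactly when a subset of $X$ sums to $t$. Query this index, delete the new players, and continue with the next instance.

The total time is $M^{1/2+o(1)}+M^{1+\gamma(1-\varepsilon)+o(1)}=O(M^{1+\gamma-\varepsilon'})$, a contradiction. ∎

## 4 Computing the Banzhaf Index after Every Exit

We now consider a fixed game with $n$ players and total weight $W$. In this section we count arithmetic operations on complex numbers and assume that roots of unity are available. This is the unit-cost setting in which [13] uses the fast Fourier transform (FFT).

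Fix integers $0\le u\le v$ with $v\ge1$, and let $q\in(0,W]$ be a multiple of $1/v$. Let $\Gamma_j$ be the game on $N\setminus\{j\}$ in which a coalition wins if its weight is at least $q-(u/v)w_j$. For $u=0$ the quota is unchanged. For $(u,v)=(1,2)$ and $q=(W+1)/2$, every $\Gamma_j$ is a simple majority game.

**Theorem 4.** *For fixed $u$ and $v$, the Banzhaf indices of all players in all the games $\Gamma_1,\dots,\Gamma_n$ can be computed with $W^{1+o(1)}+O(n^2)$ arithmetic operations.*

Multiply the weights and the quota by $v$. Then $q$ is an integer and every weight is a multiple of $v$. Define

$$
F=\prod_{i\in N}(1+x^{w_i}),\qquad U=\lfloor x^{-q}F\rfloor,\qquad h=\frac{xU}{x-1}.
$$

Let $\psi(z)=1/(1+z)$ for $z\ne-1$, and let $\psi(-1)=0$. Let $\chi$ be the indicator function of $\{-1\}$.

Let $\omega_j$ be the number of winning coalitions of $\Gamma_j$, and let $\omega_{ij}$ be the number of those that do not contain $i$. Then player $i$ has $\omega_j-2\omega_{ij}$ swings in $\Gamma_j$.

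**Lemma 6.** *For $i\ne j$, put $a=w_i$, $b=w_j$ and $k=ub/v$. Then $\omega_j=(U(1)-R(1))/2$, where $R=x^kU\bmod(1+x^b)$. Moreover,*

$$
\begin{aligned}
\omega_{ij}={}&\frac{U(1)}4-\frac1a\sum_{\zeta^a=-1}\zeta^kh(\zeta)\,\psi(\zeta^b)-\frac1b\sum_{\zeta^b=-1}\zeta^kh(\zeta)\,\psi(\zeta^a)\\
&+\frac1{ab}\sum_{\zeta^b=-1}\zeta^k\Bigl(\zeta h'(\zeta)+\bigl(k-\tfrac{a+b}2\bigr)h(\zeta)\Bigr)\chi(\zeta^a).
\end{aligned}\tag{3}
$$

*Proof.* Let $D$ be $1+x^b$ or $(1+x^a)(1+x^b)$. The value of $\lfloor x^{k-q}F/D\rfloor$ at $x=1$ is $\omega_j$ in the first case and $\omega_{ij}$ in the second. Since $k\le\deg D$, the series $x^k\{x^{-q}F\}/D$ has negative degree. Thus

$$
\lfloor x^{k-q}F/D\rfloor=\lfloor x^kU/D\rfloor .
$$

The formula for $\omega_j$ follows at once.

Now let $D=(1+x^a)(1+x^b)$, and write $x^kU=QD+\rho$ with $\deg\rho<\deg D$. The function $\rho/((x-1)D)$ has degree at most $-2$, so its finite residues sum to zero. Therefore $\omega_{ij}=Q(1)$ is the sum of the finite residues of

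$$
\frac{x^kU}{(x-1)D}=\frac{x^kh}{xD}.
$$

The residue at $1$ is $U(1)/4$. If $\zeta^a=-1$ and $\zeta^b\ne-1$, the residue at $\zeta$ is $-\zeta^kh(\zeta)/(a(1+\zeta^b))$. The same holds with $a$ and $b$ exchanged. If $\zeta^a=\zeta^b=-1$, substitute $x=\zeta e^z$. The residue becomes

$$
\operatorname*{Res}_{z=0}\frac{\zeta^ke^{kz}h(\zeta e^z)}{(1-e^{az})(1-e^{bz})}
=\frac{\zeta^k}{ab}\Bigl(\zeta h'(\zeta)+\bigl(k-\tfrac{a+b}2\bigr)h(\zeta)\Bigr).
$$

Adding these contributions gives (3). ∎

Evaluating (3) separately for each pair would cost about $nW$ operations. However, each sum runs over roots belonging to one player, and the other player enters it only through an exponent. Such sums can be evaluated together, following Rader [18].

**Lemma 7.** *Given $f,g:\mathbb Z_M\to\mathbb C$, all the sums $S(b)=\sum_{r\in\mathbb Z_M}f(r)g(rb)$ for $b\in\mathbb Z_M$ can be computed with $M^{1+o(1)}$ operations.*

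*Proof.* Let $\varphi$ be Euler's function. For a divisor $d$ of $M$, the map $e\mapsto de$ sends the unit group $\mathbb Z_M^*$ onto $\{r:\gcd(r,M)=d\}$. Each fibre has size $\varphi(M)/\varphi(M/d)$. Every $b$ can be written as $d'e'$ with $d'\mid M$ and $e'\in\mathbb Z_M^*$, and

$$
S(d'e')=\sum_{d\mid M}\frac{\varphi(M/d)}{\varphi(M)}\sum_{e\in\mathbb Z_M^*}f(de)\,g(dd'ee').
$$

For fixed $d$ and $d'$, the inner sum is a correlation on the abelian group $\mathbb Z_M^*$. We decompose this group into cyclic factors by factoring $M$ and finding primitive roots. The FFT then gives the inner sum for all $e'$ with $\tilde O(M)$ operations. There are only $M^{o(1)}$ pairs of divisors. ∎

The algorithm is as follows.

**Step 1.** Compute $U$. For every player $i$, compute $U$ and $U'$ modulo $1+x^{w_i}$, and evaluate them at the roots of $1+x^{w_i}$.

**Step 2.** For every player, use Lemma 7 to tabulate the sums in (3) that run over that player's roots.

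**Step 3.** Obtain each $\omega_j$ and $\omega_{ij}$ from Lemma 6, and output $(\omega_j-2\omega_{ij})/2^{n-1}$.

*Proof of Theorem 4.* Step 1 takes $\tilde O(W)$ operations by Lemma 1. It provides $h$ and $h'$ at all the roots. It also provides each $\omega_j$, since multiplication by $x^k$ modulo $1+x^b$ is a cyclic shift with signs.

For Step 2, identify the $M$-th roots of unity with $\mathbb Z_M$, and let $f$ vanish at roots that do not occur in the sum.

- For fixed $j$, the numbers $b$ and $k$ are fixed. The second sum in (3) is an instance of Lemma 7 with $M=2b$ and argument $a$. The third sum is a combination of two such instances, once the term containing $a/2$ is separated.
- For fixed $i$, write $b=vb'$, so that $k=ub'$. Then $\zeta^k\psi(\zeta^b)=g(\zeta^{b'})$ with $g(z)=z^u\psi(z^v)$. Hence the first sum is an instance with $M=2a$ and argument $b'$.

Each player thus requires four applications of Lemma 7, each with $M$ equal to twice that player's weight. Step 2 therefore costs $W^{1+o(1)}$. Step 3 uses a constant number of lookups and operations for each pair. ∎

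## 5 Conclusion

We have shown that a player of weight $w$ can be inserted, deleted or evaluated exactly in time $nwW^{o(1)}$ for the Banzhaf index and $n^2wW^{o(1)}$ for the Shapley–Shubik index, with amortized bounds for updates. Under SETH the exponent of $w$ is optimal. We have not shown that the factors $n$ and $n^2$ are necessary.

Theorem 2 places no restriction on the form of the factors, so it applies beyond voting. For example, take the factors $x+a_1,\dots,x+a_n$ over a prime field with $n<p\le n^{O(1)}$, and use the modulus $B=x$. This maintains any one fixed elementary symmetric function of $a_1,\dots,a_n$ in $n^{o(1)}$ amortized time per changed input.

Two questions remain. The tables of Lemma 3 make the factor $W^{o(1)}$ large in practice, and we do not know whether it can be made polylogarithmic for the factors $1+x^w$. Also, a dynamic query reports the index of one player. Theorem 4 suggests asking whether all $n$ Banzhaf indices can be reported after each update of size $w$, in an arbitrary sequence, with $(w+n)W^{o(1)}$ operations on $O(n+\log W)$-bit numbers.

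## References

1. A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Trans. Algorithms* 18(1), 2022.
2. J. F. Banzhaf. Weighted voting doesn't work: a mathematical analysis. *Rutgers Law Review* 19(2), 1965.
3. M. Beck, S. Robins. *Computing the Continuous Discretely*. Springer, 2007.
4. J. L. Bentley, J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *J. Algorithms* 1(4), 1980.
5. S. J. Brams, P. J. Affuso. Power and size: a new paradox. *Theory and Decision* 7, 1976.
6. L. Chen, B. Ma, Y. Mao, G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.
7. L. Chen, Y. Mao, G. Zhang. Subset Sum and integer programming feasibility test in near-optimal time. arXiv:2610.12953, 2026.
8. F. Eberle, N. Megow, L. Nölke, B. Simon, A. Wiese. Fully dynamic algorithms for knapsack problems with polylogarithmic update time. *FSTTCS*, 2021.
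9. G. S. Frandsen, J. P. Hansen, P. B. Miltersen. Lower bounds for dynamic algebraic problems. *Information and Computation* 171(2), 2001.
10. J. von zur Gathen, J. Gerhard. *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.
11. C. Jin, H. Wu. A simple near-linear pseudopolynomial time randomized algorithm for Subset Sum. *SOSA*, 2019.
12. J. Kaczmarek, J. Rothe. Control by adding players to change or maintain the Shapley–Shubik or the Penrose–Banzhaf power index in weighted voting games is complete for NP^PP. arXiv:2408.09953, 2024.
13. N. Kakimura, Y. Terai. Computing power indices in weighted majority games with formal power series. arXiv:2511.14995, 2025.
14. K. S. Kedlaya, C. Umans. Fast polynomial factorization and modular composition. *SIAM J. Comput.* 40(6), 2011.
15. S. Kurz. Computing the power distribution in the IMF. arXiv:1603.01443, 2016.
16. I. Mann, L. S. Shapley. *Values of Large Games, VI: Evaluating the Electoral College Exactly*. RAND Corporation, 1962.
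17. D. G. Petróczy, M. F. Rogers, L. Á. Kóczy. Exits from the European Union and their effect on power distribution in the Council. *Games* 13(1), 2022.
18. C. M. Rader. Discrete Fourier transforms when the number of data samples is prime. *Proc. IEEE* 56(6), 1968.
19. L. S. Shapley, M. Shubik. A method for evaluating the distribution of power in a committee system. *American Political Science Review* 48(3), 1954.
20. T. Uno. Efficient computation of power indices for weighted majority games. *ISAAC*, 2012.
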